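\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newenvironment{proof}{\noindent{\bf Proof:\;}}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\e}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Obstructions to semi-definite relaxations for variational problems of Weierstrass type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moment-SOS hierarchies for optimal control with unbounded controls rely on coercivity of the cost or on an a priori bound on the norm of the control. Claeys, Henrion and Kru\v{z}\'{\i}k left open how to treat problems such as Weierstrass' example, where coercivity fails at a single instant. We study this question for polynomial Lagrangians that are quadratic and convex in the velocity, with the state in a box. With two states, we give an explicit family on which no hierarchy of lower bounds depending semi-algebraically on the data converges. With three states, we give a one-parameter family on which, for almost every parameter, the value is positive but such a hierarchy yields no positive bound. This remains true for hierarchies definable in o-minimal structures. In some fixed larger dimension, no algorithm produces convergent lower bounds, even for integer data. The dimension two is optimal: with one state, the original hierarchy converges without coercivity once one redundant constraint is added.
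\end{abstract}

\section{Introduction}

This paper concerns lower bounds for optimal control problems whose cost loses coercivity at one instant. The model is Weierstrass' example
\[
\inf \int_{-1}^1 t^2u^2\,dt \quad\text{s.t.}\quad \dot y=u,\quad y(-1)=-1,\quad y(1)=1,
\]
whose minimizing sequences jump at $t=0$ and are unbounded in $L^2$.

In \cite{CHK}, Claeys, Henrion and Kru\v{z}\'{\i}k compactify the control space, relax the control problem to a linear program (LP) on measures, and approximate this LP from below by a moment-sum-of-squares (moment-SOS) hierarchy. They need a coercive cost or a prescribed bound on the norm of the control. Their last example is the one above. They observe that the mass of the measure diverges, and they leave open the design of a framework for such problems \cite[Section 6.4]{CHK}.

We show that no framework of the same kind can handle the vector-valued versions of this example. Consider the Lagrangians
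\begin{equation}\label{eq:type}
l(t,y,u)=t^2|u|^2+B(y,u),\qquad y,u\in\R^n,
\end{equation}
where $B$ is a positive semidefinite quadratic form in $u$ with coefficients polynomial in $y$. We say that they are of \emph{Weierstrass type}. They are strictly convex and coercive in $u$ at every $t\ne0$. At $t=0$, however, the state can travel arbitrarily far, at no cost, in the directions where $B$ vanishes. The value of a problem on a finite horizon therefore depends on the long-time behavior of a dynamical system.

Later work has widened the scope of \cite{CHK}. State-dependent terms of critical growth are treated in \cite{HKW} under a coercivity assumption, and \cite{SHKK} gives a simpler formulation with a no-gap theorem. Strong duality for occupation measure bounds is proved in \cite{FT}, again under coercivity. Negative results \cite{FT,KR,AKR} exhibit gaps between a problem and a particular relaxation of it. The obstructions below apply to all relaxations of a given kind at once. They occur although the measure LP and its $C^1$ dual do give a positive bound.

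Several of our tools come from stability theory. The idea of excluding every algebraic criterion by finding a transcendental set in the space of coefficients is due to Arnold \cite{Arnold}; Il'yashenko \cite{Ilyashenko} applied it to the center-focus problem. Irrational parameters are a known obstruction to analytic Lyapunov functions \cite{BR}, and Lyapunov stability was recently shown to be undecidable \cite{Korda}. The interplay between pseudo-orbits of small total error and Lipschitz Lyapunov functions is studied in \cite{FP}. The small divisor equation of Section \ref{sec:space} is classical, as is the encoding of integers by periodic functions \cite{Richardson} used in Section \ref{sec:integer}.

\subsection*{Contribution}

All Lagrangians below are polynomial, of degree at most two in $u$ and convex in $u$. The state lies in a box and both end points are fixed.
\begin{itemize}
\item For $n=2$ we give a two-parameter family \eqref{eq:type} whose value is positive exactly on the graph of a quotient of Bessel functions. No semi-algebraic hierarchy of lower bounds converges on this family. If the hierarchy is defined over $\Q$, it never gives a positive bound (Theorem \ref{th:plane}).
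\item For $n=3$ we give a one-parameter family \eqref{eq:type} on which the failure occurs for almost every parameter. It affects every hierarchy definable in o-minimal structures (Theorem \ref{th:space}).
\item These two results involve irrational data. In some fixed larger dimension, no algorithm gives convergent lower bounds for problems \eqref{eq:type} with integer data (Theorem \ref{th:integer}).
\item For $n=1$ the hierarchy of \cite{CHK}, with one redundant constraint added, converges to the infimum without any coercivity (Theorem \ref{th:scalar}). The dimension in Theorem \ref{th:plane} is thus the least possible.
\end{itemize}
The obstructions concern lower bounds, that is, certificates of global optimality. Convergent upper bounds are always available from piecewise affine arcs.

\subsection*{Organization of the paper}

Section \ref{sec:prelim} recalls the relaxations and proves a lemma common to all examples. Sections \ref{sec:plane}, \ref{sec:space} and \ref{sec:integer} contain the three constructions. Section \ref{sec:scalar} treats scalar problems. Section \ref{sec:ext} extends the examples to a state-independent cost and discusses bounds on the norm of the control.

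\subsection*{Notations}

We write $T=[-1,1]$, and $Y\subset\R^n$ is a compact box. A one-form $\omega$ is identified with the function $\omega(y)\cdot u$, so that $dy_i$ stands for $u_i$ and $\omega^2$ is a quadratic form in $u$. The letter $C$ denotes positive constants which may change from line to line. We use standard facts on semi-algebraic sets from \cite{BCR}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Measure LP and moment hierarchy}

Given $y^\pm\in Y$ and a polynomial $l$ of degree at most two in $u$, let
\begin{equation}\label{eq:ocp}
V=\inf\Big\{\int_T l(t,y,\dot y)\,dt:\ y\in W^{1,2}(T;Y),\ y(\pm1)=y^\pm\Big\}.
\end{equation}
Following \cite{CHK}, put $u=w/w_0$ and
\[
G=T\times Y\times\{(w_0,w):w_0\ge0,\ w_0^2+|w|^2=1\},\qquad \hat l=w_0^2\,l(t,y,w/w_0).
\]
For $v\in C^1(T\times Y)$ let
\[
\A v=w_0^2\,\partial_tv+w_0\,w\cdot\nabla_yv,\qquad [v]=v(1,y^+)-v(-1,y^-).
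\]
The measure LP is
\[
p_W=\inf\Big\{\int\hat l\,d\gamma:\ \gamma\ge0\text{ on }G,\ \int\A v\,d\gamma=[v]\ \text{ for all }v\in C^1\Big\}.
\]
Its moment relaxation of order $d$ has value $p_d$. It replaces $\gamma$ by a linear functional on polynomials of degree at most $2d$, nonnegative on the truncated quadratic module of the constraints defining $G$. We have $p_d\le p_{d+1}\le p_W\le V$, and weak duality holds in two forms:
\begin{itemize}
\item if $v\in C^1$ and $\hat l\ge\A v$ on $G$, then $p_W\ge[v]$;
\item if $v$ is a polynomial and $\hat l-\A v$ lies in the quadratic module, then $p_d\ge[v]$ for large $d$.
\end{itemize}

\subsection{General hierarchies}

Let the data of \eqref{eq:ocp} depend polynomially on a parameter $\alpha$ in a semi-algebraic set.

\begin{definition}
A \emph{hierarchy} is a sequence of functions $\beta_d(\alpha)\in[-\infty,\infty)$ such that $\beta_d(\alpha)\le V(\alpha)$ for all $d$ and $\alpha$. It \emph{converges} at $\alpha$ if $\sup_d\beta_d(\alpha)=V(\alpha)$. It is \emph{semi-algebraic} if each set $\{(\alpha,s):s<\beta_d(\alpha)\}$ is semi-algebraic, and \emph{defined over $\Q$} if these sets can be described with rational coefficients.
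\end{definition}

By the Tarski-Seidenberg theorem, this covers every sequence of semidefinite programs which give valid lower bounds and whose data are semi-algebraic functions of $\alpha$. The programs may have any size. They may use other compactifications, algebraic lifts, denominators or subdivisions, and the coefficients of these devices may themselves be optimized. The hierarchy $(p_d)$ is defined over $\Q$ whenever the family of problems is.

\subsection{Free paths and barriers}

Let $l$ be of the form \eqref{eq:type}, so that $0\le p_W\le V$. A Lipschitz path $\varphi:[0,1]\to Y$ is \emph{free} if $B(\varphi,\dot\varphi)=0$ almost everywhere. A \emph{barrier} is a function $\Psi\in C^1(Y)$ such that, for some $C_0>0$,
\[
\Psi(y^+)-\Psi(y^-)=1,\qquad (\nabla\Psi(y)\cdot u)^2\le C_0\,B(y,u)\quad\text{on }Y\times\R^n.
\]

\begin{lemma}\label{lem:basic}
(i) If there are free paths whose end points are arbitrarily close to $y^-$ and $y^+$, then $V=0$. (ii) If there is a barrier, then $V\ge p_W\ge1/(2C_0)$.
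\end{lemma}

\begin{proof}
(i) Run through a free path $\varphi$ during $[-h,h]$, where $h\le1/2$, and join it to $y^\pm$ by affine pieces. The cost is at most
\[
\tfrac16h\operatorname{Lip}(\varphi)^2+C\big(|\varphi(0)-y^-|^2+|\varphi(1)-y^+|^2\big),
\]
with $C$ independent of $\varphi$ and $h$. Let $h\to0$ first, and then vary $\varphi$.

(ii) The function $v=(\Psi-t/4)/C_0$ satisfies
\[
\partial_tv+\nabla_yv\cdot u\le\sqrt{B/C_0}-1/(4C_0)\le B\le l.
\]
Hence $\hat l\ge\A v$ on $G$, and $[v]=1/(2C_0)$.
\end{proof}

\section{Two states: a transcendental center condition}\label{sec:plane}

Let $Y=[-16,16]^2$, $y^-=(0,0)$, $y^+=(5,0)$ and $r=y_1^2+y_2^2$. For $(\lambda,\mu)\in(0,1]\times[0,1]$ consider
\begin{equation}\label{eq:plane}
l=t^2|u|^2+\omega^2,\qquad
\omega=r^2\,dr-\big(4\lambda ry_1y_2+y_1^2-y_2^2-\mu r\big)(y_1dy_2-y_2dy_1).
\end{equation}
Let $I_0(\lambda)=\frac1\pi\int_0^\pi e^{\lambda\cos2\theta}d\theta$ be the modified Bessel function, and let
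\[
\Gamma=\big\{\big(\lambda,\ I_0'(\lambda)/I_0(\lambda)\big):0<\lambda\le1\big\}.
\]
This curve lies in the parameter set, since $0\le I_0'<I_0$ on $(0,1]$.

\begin{proposition}\label{prop:plane}
There is $c_0>0$ such that $V\ge p_W\ge c_0$ on $\Gamma$. Off $\Gamma$, we have $V=0$.
\end{proposition}

\begin{proof}
Let $\theta$ be the polar angle of $y\neq0$, and put
\[
\Phi(\theta)=\int_0^\theta e^{\lambda\cos2s}(\cos2s-\mu)\,ds,\qquad F=e^{\lambda\cos2\theta}r-\Phi(\theta).
\]
We have $r\cos2\theta=y_1^2-y_2^2$, $r\sin2\theta=2y_1y_2$ and $r\,d\theta=y_1dy_2-y_2dy_1$. Therefore
\begin{equation}\label{eq:dF}
dF=e^{\lambda\cos2\theta}\,r^{-2}\,\omega .
\end{equation}
Moreover $|\Phi|\le2\pi e<18$ on $[-\pi,\pi]$, and
\[
\Phi(\theta+\pi)=\Phi(\theta)+\tau,\qquad \tau=\pi\big(I_0'(\lambda)-\mu I_0(\lambda)\big).
\]

On $\Gamma$ we have $\tau=0$, so $F$ is single-valued on $\R^2\setminus\{0\}$. It satisfies $F<19$ for $r<1/3$, and $F(y^+)=25e^\lambda\ge25$. Take a smooth function $\chi$ equal to $0$ on $(-\infty,19]$ and to $1$ on $[25,\infty)$. Then $\Psi=\chi(F)$ vanishes for $r<1/3$, so it extends smoothly to the origin. By \eqref{eq:dF} it is a barrier, with $C_0$ independent of the parameters.

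Off $\Gamma$ we have $\tau\ne0$. The level curve of $F$ through $y^+$ is
\[
r(\theta)=e^{-\lambda\cos2\theta}\big(25e^\lambda+\Phi(\theta)\big).
\]
Follow it from $\theta=0$ in the direction in which $\Phi\to-\infty$, until $r$ first vanishes. In this direction $\Phi<18$, so $r<e(25e+18)<256$ and the curve stays in $Y$. By \eqref{eq:dF}, its compact subarcs in $\{r>0\}$ are free. They join points arbitrarily close to the origin to $y^+$.

Lemma \ref{lem:basic} gives both claims.
\end{proof}

\begin{theorem}\label{th:plane}
Every semi-algebraic hierarchy for the family \eqref{eq:plane} satisfies
\[
\sup_d\beta_d\le0<c_0\le V
\]
at all but countably many points of $\Gamma$. If the hierarchy is defined over $\Q$, this holds at every point of $\Gamma$.
\end{theorem}

\begin{proof}
The set $\{\beta_d>0\}$ is semi-algebraic, and it lies in $\Gamma$ by Proposition \ref{prop:plane}. Suppose it is infinite. Then $m=I_0'/I_0$ is semi-algebraic on an interval, so it satisfies a nontrivial polynomial equation $Q(\lambda,m(\lambda))=0$. This identity extends to the meromorphic function $m$ on $\C$. Every pole of $m$ is then a root of the leading coefficient of $Q$ in its second variable. But $I_0(\lambda)=J_0(i\lambda)$ has infinitely many zeros, and each is a pole of $m$. So $\{\beta_d>0\}$ is finite, which proves the first claim.

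A finite semi-algebraic set defined over $\Q$ consists of points with algebraic coordinates. By Siegel's theorem \cite{Siegel}, $J_0(x)$ and $J_0'(x)$ are algebraically independent for every algebraic $x\ne0$. Hence $\Gamma$ contains no such point, and $\{\beta_d>0\}$ is empty.
\end{proof}

In particular, $p_d$ does not converge to $p_W$ at any point of $\Gamma$.

\section{Three states: small divisors}\label{sec:space}

The curve $\Gamma$ has measure zero, and a method with access to Bessel functions could recognize it. The next example removes both objections.

Let $Y=[-6,6]^3$, $y^-=(4,0,0)$ and $y^+=(5,0,0)$. Define the polynomials
\[
\zeta_1=y_1+iy_2,\qquad r=|\zeta_1|^2,\qquad \zeta_2=\frac{r-16}{9}+iy_3,\qquad z=|\zeta_2|^2,
\]
together with $g=z\zeta_1^2+r\bar\zeta_2^{\,2}$ and $h=3rz-g$. For $\alpha>0$ consider
\begin{equation}\label{eq:space}
\begin{aligned}
l&=t^2|u|^2+\omega_1^2+\omega_2^2,\\
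\omega_1&=r\im(\bar\zeta_2\,d\zeta_2)-\alpha z\im(\bar\zeta_1\,d\zeta_1),\\
\omega_2&=r|h|^2\,dz-z(1-z)\re(g\bar h)\im(\bar\zeta_1\,d\zeta_1).
\end{aligned}
\end{equation}
Recall that $\alpha$ is \emph{Diophantine} if there are $c,\tau>0$ such that $|j-k\alpha|\ge c(j+k)^{-\tau}$ for all $(j,k)\in\N^2\setminus\{0\}$. Almost every $\alpha>0$ is Diophantine.

\begin{proposition}\label{prop:space}
If $\alpha$ is rational, then $V(\alpha)=0$. If $\alpha$ is Diophantine, then $V(\alpha)\ge p_W(\alpha)>0$.
\end{proposition}

\begin{proof}
On $\Omega=\{0<z<1\}$ we have $7<r<25$ and $|y_3|<1$, so $\Omega\subset Y$. With $\theta_j=\arg\zeta_j$, the map $y\mapsto(\theta_1,\theta_2,z)$ is a diffeomorphism from $\Omega$ onto $(\R/2\pi\Z)^2\times(0,1)$. Since $g=rz(e^{2i\theta_1}+e^{-2i\theta_2})$, we have $|h|\ge rz>0$ on $\Omega$. There
\[
\omega_1=rz\,(d\theta_2-\alpha\,d\theta_1),\qquad \omega_2=r|h|^2\big(dz-z(1-z)\phi\,d\theta_1\big),
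\]
where $\phi=\re(g/h)$. Expanding $g/h$ as a geometric series gives
\[
\phi=\sum_{(j,k)\in\N^2\setminus\{0\}}c_{jk}\cos(2j\theta_1-2k\theta_2),\qquad c_{jk}=\binom{j+k}{j}3^{-j-k}.
\]
All $c_{jk}$ are positive, and $\sum_{j+k=m}c_{jk}=(2/3)^m$.

Let $\alpha=j_0/k_0$ with positive integers $j_0,k_0$. Both forms vanish along the curve in $\Omega$ given by
\[
\theta_1=s,\qquad\theta_2=\alpha s,\qquad\log\frac z{1-z}=\int_0^s\phi(s',\alpha s')\,ds'.
\]
The integrand has period $2\pi k_0$, and its mean is $\sum_{j=k\alpha}c_{jk}>0$. At $s=2\pi k_0m$ with $m\in\Z$, both angles vanish, so the point is $\big((16+9\sqrt z)^{1/2},0,0\big)$. This point tends to $y^\pm$ as $m\to\pm\infty$. Lemma \ref{lem:basic}(i) gives $V=0$.

Now let $\alpha$ be Diophantine. The series
\[
\psi=\sum_{(j,k)\ne0}c_{jk}\frac{\sin(2j\theta_1-2k\theta_2)}{2(j-k\alpha)}
\]
converges uniformly with all its derivatives, and $\partial_1\psi+\alpha\,\partial_2\psi=\phi$. The function $F=\log\frac z{1-z}-\psi$ therefore satisfies
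\[
dF=\frac{\omega_2}{r|h|^2z(1-z)}-\frac{\partial_2\psi}{rz}\,\omega_1 .
\]
Take a smooth function $\chi$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Put $\Psi=\chi(F)$ on $\Omega$, $\Psi=0$ on $\{z=0\}$, and $\Psi=1$ on $\{z\ge1\}$. Since $\psi$ is bounded, $\Psi$ is smooth and $d\Psi$ has compact support in $\Omega$. On this support the coefficients of $\omega_1$ and $\omega_2$ in $dF$ are bounded. Also $\Psi(y^-)=0$ and $\Psi(y^+)=1$. So $\Psi$ is a barrier, and Lemma \ref{lem:basic}(ii) applies.
\end{proof}

\begin{theorem}\label{th:space}
Let $(\beta_d)$ be a hierarchy for the family \eqref{eq:space} such that each set $\{\alpha:\beta_d(\alpha)>0\}$ has at most countably many connected components. Then
\[
\sup_d\beta_d(\alpha)\le0<V(\alpha)
\]
for all but countably many Diophantine $\alpha$, and hence for almost every $\alpha>0$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:space}, the set $\{\beta_d>0\}$ contains no rational number. Each of its components is thus a single point, and $\bigcup_d\{\beta_d>0\}$ is countable.
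\end{proof}

The hypothesis holds if each $\beta_d$ is definable in an o-minimal structure, which may depend on $d$. This includes semi-algebraic hierarchies, and also programs built from exponential cones or restricted analytic functions. The hypothesis holds as well if each $\beta_d$ is lower semicontinuous in $\alpha$, in which case $\{\beta_d>0\}$ is empty.

\section{Integer data}\label{sec:integer}

The previous theorems allow countably many exceptions, so they do not exclude an algorithm that works for all rational data. We now exclude it by a reduction from Hilbert's tenth problem.

Let $P\in\Z[k_1,\dots,k_m]$ have degree at most $D$, where $D\ge1$. Write $P^h(k_0,\dots,k_m)=k_0^DP(k_1/k_0,\dots,k_m/k_0)$. The state has dimension $n=3m+8$ and consists of
\[
\xi_0,\dots,\xi_m\in[-2,2]^2\subset\C,\quad a_0,\dots,a_m\in[-7,7],\quad \e,s,x,z\in[0,1],\quad\varpi\in[6,7].
\]
These ranges define $Y$. The point $y^-$ has $\xi_j=1$, $\varpi=6$ and all other coordinates zero. The point $y^+$ is the same, except that $z=1$. Put $N=3D+3$ and
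\[
\begin{aligned}
\eta_j&=|\xi_j|^2da_j-\e\im(\bar\xi_j\,d\xi_j),\\
S&=s^2+\sum_j|\xi_j-1|^2+\sum_ja_j^2,\\
E&=(1-s)^2+\sum_j|\xi_j-1|^2+(a_0-\varpi\e)^2+P^h(a)^2,\\
B&=\sum_j\big(\eta_j^2+(d|\xi_j|^2)^2\big)+S\,(d\e)^2+SE\,(dx)^2+(dz-\e^Ns\,dx)^2.
\end{aligned}
\]
Along a free path, $a_j$ counts the turns of $\xi_j$ in units of $2\pi\e$. The variable $x$ acts as a pump, which can move only where $S=0$ or $E=0$. Each stroke raises $z$ by $\e^N$, which is much less than the distance by which a wrong guess for a zero of $P$ misses the set $\{E=0\}$.

\begin{proposition}\label{prop:integer}
For the Lagrangian \eqref{eq:type} with this $B$, we have $V=0$ if $P$ has a zero in $\Z^m$, and $V\ge p_W>0$ otherwise.
\end{proposition}

\begin{proof}
Suppose that $P(k)=0$ with $k\in\Z^m$. Set $k_0=1$ and $M=\max_{0\le j\le m}|k_j|$. Starting from $y^-$, where $S=0$, move $\e$ to $1/M$ and $\varpi$ to $2\pi$. Then perform the following cycle.
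\begin{enumerate}
\item Turn each $\xi_j$ around the unit circle $k_j$ times, keeping $\eta_j=0$, and raise $s$ to $1$. Now $a_j=2\pi\e k_j$, so $E=0$.
\item Raise $x$ from $0$ to $1$, with $dz=\e^Ndx$.
\item Undo step 1. Now $S=0$.
\item Lower $x$ to $0$, keeping $z$ fixed.
\end{enumerate}
All these moves are free and stay in $Y$. After $M^N$ cycles we have $z=1$, and resetting $\e$ and $\varpi$ leads to $y^+$. So $V=0$.

Suppose now that $P$ has no integer zero. We construct a barrier. Work first on the part of $Y$ where $\e>0$ and $\frac12\le|\xi_j|^2\le\frac32$ for all $j$. Let $\theta_j=\arg\xi_j$ and
\[
\Theta=\sum_j\big|e^{i(\theta_j-a_j/\e)}-1\big|^2.
\]
We have $|e^{i\theta_j}-1|\le2|\xi_j-1|$ and
\[
d(\theta_j-a_j/\e)=-\frac{\eta_j}{\e|\xi_j|^2}+\frac{a_j}{\e^2}\,d\e.
\]
It follows that
\begin{equation}\label{eq:Theta}
\Theta\le C\e^{-2}S,\qquad|d\Theta|\le C\e^{-2}\Big(\sum_j|\eta_j|+|d\e|\Big).
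\end{equation}
We claim that, for some $c\in(0,1]$,
\begin{equation}\label{eq:sep}
E+\Theta\ge c\,\e^{2D}.
\end{equation}
This is clear if $E\ge\e^2$, so assume $E<\e^2$. Let $\kappa_j=a_j/(2\pi\e)$, and let $k_j$ be an integer nearest to $\kappa_j$. Then $|\kappa_j|,|k_j|\le2/\e$. Since $5<a_0/\e<8$, we have $k_0=1$, and hence $|P^h(k)|\ge1$. Furthermore,
\[
4|\kappa_j-k_j|\le|e^{2\pi i\kappa_j}-1|\le2\sqrt E+\sqrt\Theta,\qquad|P^h(\kappa)|\le\e^{-D}\sqrt E.
\]
The mean value theorem gives $1\le|P^h(k)|\le C\e^{-D}(\sqrt E+\sqrt\Theta)$, which proves \eqref{eq:sep}.

Take a smooth $\chi_0:\R\to[0,1]$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. Put
\[
\chi=\chi_0\big(\Theta/(c\e^{2D})\big),\qquad\nu=\e^N\chi,\qquad\Psi_0=z-x\nu .
\]
By \eqref{eq:Theta}, we have $\e^{D+1}\le C\sqrt S$ wherever $\chi\neq0$ or $d\nu\ne0$. By \eqref{eq:sep}, we have $\e^D\le C\sqrt E$ wherever $\chi\ne1$. Since $s\le\sqrt S$ and $1-s\le\sqrt E$, we obtain
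\[
|s-\chi|\le s(1-\chi)+(1-s)\chi\le C\e^{-D-1}\sqrt{SE}.
\]
Next, \eqref{eq:Theta} and $N-2D-2=D+1$ give
\begin{equation}\label{eq:dnu}
|d\nu|\le C\e^{D+1}\Big(\sum_j|\eta_j|+|d\e|\Big),
\end{equation}
and therefore $|d\nu|\le C\big(\sum_j|\eta_j|+\sqrt S\,|d\e|\big)$. Each of the three terms in
\[
d\Psi_0=(dz-\e^Ns\,dx)+\e^N(s-\chi)\,dx-x\,d\nu
\]
is thus bounded in absolute value by $C\sqrt B$. By \eqref{eq:dnu}, setting $\nu=0$ at $\e=0$ gives a $C^1$ extension, for which this bound persists.

Finally, take a smooth $\chi_1$ supported in $(\frac12,\frac32)$ with $\chi_1(1)=1$. Let $\Psi=\Psi_0\prod_j\chi_1(|\xi_j|^2)$, extended by zero to $Y$. The derivatives of the cut-offs are controlled by the terms $(d|\xi_j|^2)^2$ of $B$, and $\Psi(y^+)-\Psi(y^-)=1$. So $\Psi$ is a barrier.
\end{proof}

\begin{theorem}\label{th:integer}
There are a dimension $n$, a box $Y$, end points $y^\pm$, and Lagrangians $l_q$ of Weierstrass type, indexed by $q\in\N$ and given by one polynomial in $\Z[q,t,y,u]$, such that the set
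\[
\{q:V(q)>0\}=\{q:p_W(q)>0\}
\]
is not recursively enumerable. Consequently, any algorithm which on input $q$ lists rational lower bounds on $V(q)$ fails to list a positive one for infinitely many $q$ with $V(q)>0$.
\end{theorem}

\begin{proof}
By the Davis-Putnam-Robinson-Matiyasevich theorem \cite{Matiyasevich}, there is $P\in\Z[q,k_1,\dots,k_m]$ such that the set of $q\in\N$ for which $P(q,\cdot)$ has no integer zero is not recursively enumerable. Apply Proposition \ref{prop:integer} to $P(q,\cdot)$, with $D$ independent of $q$. For any algorithm, the inputs on which it lists a positive bound form a recursively enumerable subset of $\{V>0\}$. This subset must therefore omit infinitely many elements.
\end{proof}

\section{One state: convergence without coercivity}\label{sec:scalar}

We now show that the dimension in Theorem \ref{th:plane} cannot be lowered. After an affine change of variable, $Y=[-1,1]$. Write $K=T\times Y$, $g_1=1-t^2$ and $g_2=1-y^2$. We use Scheiderer's theorem \cite[Section 3]{Scheiderer}: every polynomial that is nonnegative on the square $K$ has the form $s_0+s_1g_1+s_2g_2+s_3g_1g_2$, where the $s_i$ are sums of squares.

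\begin{theorem}\label{th:scalar}
Let $n=1$ and $l=au^2+bu+c$, where $a,b,c\in\R[t,y]$ and $a\ge0$ on $K$. If $g_1$, $g_2$ and $g_1g_2$ are among the constraints describing $G$, then $p_d\to V$.
\end{theorem}

Choose a polynomial $v_0$ with $\partial_yv_0=b$. Subtracting $\A v_0$ from $\hat l$ shifts $V$ by a constant, and shifts $p_d$ by the same constant for large $d$. So we may assume $b=0$.

For $\e>0$ let $a_\e=\max(a-\e,0)$, and let $V_\e\le V$ be the value of \eqref{eq:ocp} with $a$ replaced by $a_\e$. The first lemma says that enlarging the degenerate set in this way hardly changes the value.

\begin{lemma}\label{lem:stable}
$V_\e\to V$ as $\e\to0$.
\end{lemma}

\begin{proof}
We may assume $a\not\equiv0$. The set $Z=\{s\in T:a(s,\cdot)\equiv0\}$ is then finite. By monotonicity it suffices to take $\e=N^{-2}$ with $N\to\infty$. Let $y$ be an admissible arc with $\int(a_\e\dot y^2+c)\,dt\le V+1$. We modify it into an arc $\tilde y$ whose original cost is only slightly larger. All estimates are uniform in $y$.

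\emph{The mesh.} Let $\sigma=\sqrt a$ and $k=\deg a$. For fixed $x\in Y$, the Fej\'er-Riesz theorem writes $\sigma(\cos\theta,x)$ as the modulus of a polynomial in $e^{i\theta}$ of degree at most $k$. By Bernstein's inequality, it is $L$-Lipschitz in $\theta$ with $L=k\max_K\sigma$. Let $t_i=-\cos(i\pi/N)$ and $T_i=[t_{i-1},t_i]$. The lengths
\[
h_i=|T_i|=2\sin\frac{\pi}{2N}\,\sin\frac{(2i-1)\pi}{2N}
\]
satisfy $h_i\le\pi/N$ and $\sum_i1/h_i\le CN^2\log N$. With $\sigma_i=\sigma(t_i,\cdot)$ and $\delta=(\pi L+1)/N$, we have on $T_i\times Y$
\[
\sqrt{a_\e}\ge\sigma_i-\delta,\qquad\sigma\le\sigma_i+\delta.
\]
Let $R_i$ be the interval $y(T_i)$, and let $E_i=\int_{T_i}a_\e\dot y^2dt$, so that $\sum_iE_i\le C$. The arc covers $R_i$, so the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:range}
\int_{R_i}\sigma_i\,dx\le\sqrt{h_iE_i}+\delta|R_i|\le CN^{-1/2}.
\end{equation}
Fix a small $\tau>0$ and let $N\ge\pi/\tau$. Call $T_i$ \emph{bad} if its distance to $Z$ is less than $\tau$, and \emph{good} otherwise.

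\emph{Good intervals.} For every polynomial $f$ of degree at most $k$ and every interval $R\subset Y$,
\[
|R|^{1+k/2}\max_Y|f|^{1/2}\le C|R|\max_R|f|^{1/2}\le C\int_R|f|^{1/2}dx.
\]
The first inequality follows from Lagrange interpolation on $R$, and the second from rescaling and compactness. On good intervals, $\max_Ya(t_i,\cdot)$ has a positive lower bound depending only on $\tau$. Hence \eqref{eq:range} gives $|R_i|\le C_\tau N^{-1/(k+2)}$.

Let $\tilde y$ go monotonically from $y(t_{i-1})$ to $y(t_i)$, with $(\sigma_i(\tilde y)+\delta)|\dot{\tilde y}|$ constant on $T_i$. By \eqref{eq:range},
\[
\Big(\int_{T_i}a\,\dot{\tilde y}^2dt\Big)^{1/2}\le h_i^{-1/2}\int_{R_i}(\sigma_i+\delta)\,dx\le\sqrt{E_i}+2\delta|R_i|h_i^{-1/2}.
\]
The last terms, taken over all good $i$, have Euclidean norm at most $C_\tau N^{-1/(k+2)}\sqrt{\log N}$, which tends to zero. By Minkowski's inequality, the good intervals contribute at most $\sum_iE_i+o(1)$ to $\int a\dot{\tilde y}^2dt$. Since $|\tilde y-y|\le|R_i|$ on $T_i$, they change $\int c\,dt$ by $o(1)$.

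\emph{Bad intervals.} They form disjoint blocks of length at most $4\tau$, each containing one point $s\in Z$. On such a block, $a\le C|t-s|$. Join the end values of $y$ monotonically, with speed proportional to $1/(|t-s|+\eta)$. Then
\[
\int a\,\dot{\tilde y}^2dt\le C\Big(\int\frac{dt}{|t-s|+\eta}\Big)^{-1},
\]
which is less than $\tau$ for small $\eta>0$. The blocks change $\int c\,dt$ by at most $C\tau$.

Altogether $V\le V_\e+C\tau+o(1)$, with $C$ independent of $\tau$. Let $N\to\infty$ and then $\tau\to0$.
\end{proof}

\begin{lemma}\label{lem:sub}
For all $\e,\eta>0$ there are polynomials $v$ and $f$ such that
\[
\partial_yv=af,\qquad\partial_tv+\tfrac14af^2\le c\ \text{ on }K,\qquad[v]\ge V_\e-\eta.
\]
\end{lemma}

\begin{proof}
For $t>-1$, let $U(t,x)$ be the infimum of $\int_{-1}^t(a_\e\dot y^2+c)$ over polygonal arcs in $Y$ from $(-1,y^-)$ to $(t,x)$. This function is locally bounded and upper semicontinuous, and $U(1,y^+)\ge V_\e$. Along any segment directed forward in time, $U$ increases by at most the cost of the segment.

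We regularize $U$ in the usual way. For small $\rho>0$, take a smooth probability density $\varrho$ supported in $(-\rho,\rho)^2$, and put
\[
\tilde v(t,x)=\int U\big((1-2\rho)(t,x)+\xi\big)\,\varrho(\xi)\,d\xi.
\]
This function is smooth near $K$. Each point entering $\tilde v(\pm1,y^\pm)$ is joined to $(\pm1,y^\pm)$ by a segment of duration between $\rho$ and $3\rho$ and of displacement at most $3\rho$. Such a segment costs $O(\rho)$, so $[\tilde v]\ge V_\e-C\rho$.

The dilation preserves slopes. For small $\rho$, the value of $a$ at each point entering $\tilde v(t,x)$ is within $\e/2$ of $a(t,x)$. Applying the segment inequality to short segments of slope $u$, we get
\begin{equation}\label{eq:hj}
\partial_t\tilde v+u\,\partial_y\tilde v\le a_{\e/2}\,u^2+c+C\rho\qquad\text{on }K\times\R.
\end{equation}
Thus $\partial_y\tilde v=0$ where $a\le\e/2$, and so $\partial_y\tilde v=a\tilde f$ with $\tilde f$ smooth on $K$. Taking $u=\tilde f/2$ in \eqref{eq:hj} gives $\partial_t\tilde v+\frac14a\tilde f^2\le c+C\rho$.

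Now approximate $\tilde f$ and $\tilde v(\cdot,0)$ in $C^1$ by polynomials $f$ and $v_1$, and set
\[
v(t,y)=v_1(t)+\int_0^y(af)(t,x)\,dx-2C\rho\,t,
\]
with $C$ as in \eqref{eq:hj}. If $\rho$ is small and the approximations are close enough, $v$ and $f$ have the required properties.
\end{proof}

\noindent{\bf Proof of Theorem \ref{th:scalar}:\;}
With $v$ and $f$ from Lemma \ref{lem:sub},
\[
\hat l-\A v=a\big(w-\tfrac12fw_0\big)^2+\big(c-\partial_tv-\tfrac14af^2\big)w_0^2.
\]
Both coefficients are nonnegative on $K$. By Scheiderer's theorem, the right-hand side lies in the quadratic module. Hence $V_\e-\eta\le p_d\le V$ for large $d$, and Lemma \ref{lem:stable} completes the proof.\hfill$\Box$

\begin{corollary}
Consider problems \eqref{eq:ocp} on a box in $\R^n$, with polynomial Lagrangians that are convex and of degree at most two in $u$. Every family of such problems with bounded degree admits an everywhere convergent semi-algebraic hierarchy if and only if $n=1$.
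\end{corollary}

\begin{proof}
For $n=1$ use Theorem \ref{th:scalar}, and for $n=2$ use Theorem \ref{th:plane}. For $n>2$, add to \eqref{eq:plane} states with cost $t^2u_i^2$ and equal end points. This does not change $V$.
\end{proof}

\section{Extensions}\label{sec:ext}

\paragraph{State-independent cost.}
In \eqref{eq:type} the quadratic terms depend on the state. This is allowed in \cite{HKW}, but not in \cite[Assumption 1]{CHK}. It is not the cause of the failure. Let $X$ be the coefficient vector of $\omega$ in \eqref{eq:plane} rotated by a right angle, or the cross product of the coefficient vectors of $\omega_1$ and $\omega_2$ in \eqref{eq:space}. With the same $Y$ and $y^\pm$, consider
\[
\inf\int_{-1}^1\big(t^2u_0^2+|u|^2\big)\,dt\quad\text{s.t.}\quad\dot y=X(y)u_0+u.
\]
This problem satisfies \cite[Assumption 1]{CHK} with $p=2$ and coercivity constant $\delta=0$.

The free paths in Propositions \ref{prop:plane} and \ref{prop:space} are arcs of regular orbits of $X$. They can be run during $[-h,h]$ with $u=0$ and $u_0=O(1/h)$, and the end pieces can be run with $u_0=0$. The barriers satisfy $\nabla\Psi\cdot X=0$, so every admissible control obeys $1\le\max|\nabla\Psi|\int|u|\,dt$. The value is therefore zero or positive in the same cases as before, and Theorems \ref{th:plane} and \ref{th:space} hold for these problems too.

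\paragraph{Bounds on the control.}
The remedy proposed in \cite{CHK} is to add a constraint $\int|u|^2dt\le M$, which becomes $\int|w|^2d\gamma\le M$ in the LP. Let $p_W^M\ge p_W$ be the resulting value. The corresponding relaxations $p_d^M$ increase to $p_W^M$ \cite[Sections 4.3 and 5]{CHK}. In general, a suitable $M$ cannot be computed.

\begin{corollary}
For the problems of Theorem \ref{th:integer}, there is no computable integer-valued function $M(q,j)$ such that $p_W^{M(q,j)}(q)\le V(q)+1/j$ for all $q\in\N$ and $j\ge1$.
\end{corollary}

\begin{proof}
Suppose there is one. Then $V(q)>0$ holds if and only if $p_d^{M(q,j)}(q)>1/j$ for some $d$ and $j$. Indeed, the latter condition implies $V(q)>0$ by assumption. Conversely, $V(q)>0$ implies $p_W(q)>1/j$ for some $j$, and then the condition holds for large $d$. For given $q,d,j$, the condition is decidable by Tarski's theorem. So $\{V>0\}$ would be recursively enumerable, contrary to Theorem \ref{th:integer}.
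\end{proof}

We do not know whether Theorem \ref{th:space} has an analogue with two states, nor the least dimension in which Theorem \ref{th:integer} holds.

\end{document}
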